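# Universal Gradient-Variation Dynamic Regret with Hölder Smoothness via Online Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Yan, Levy and Zhao (2025) proved that one gradient per round suffices for static regret $O(\sqrt{V_T}+T^{(1-\nu)/2})$ on convex losses with $\nu$-Hölder gradients, where $V_T$ is the gradient variation. We give an algorithm that competes with every moving comparator sequence at once and has a polynomially smaller smoothness term when the losses vary slowly. It needs neither the Hölder parameters, nor $V_T$, nor the comparator's path length, nor the horizon. A lower bound for randomized algorithms shows that, in high dimension, its dynamic regret is minimax optimal up to logarithmic factors for all values of these quantities. For strongly convex losses, we also remove the horizon from the smoothness term for every $\nu>0$.

## 1 Introduction

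The difficulty of first-order optimization depends on how regular the gradient is. A function $f:\mathbb R^d\to\mathbb R$ is $(L,\nu)$-*Hölder smooth*, with $\nu\in[0,1]$, if
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu\qquad\text{for all }x,y\in\mathbb R^d .$$
A method is *universal* if it adapts to unknown $L$ and $\nu$ [1]. For convex online losses on a domain of diameter $D$, Zhao, Yan, Levy and Zhao [2, Theorem 1] gave a universal method with static regret
$$O\big(D\sqrt{V_T}+LD^{1+\nu}T^{\frac{1-\nu}{2}}+D\|\nabla f_1(x_1)\|\big).\tag{1}$$
The middle term is $T$ times the rate of a non-accelerated offline method, and the comparator is fixed. We ask whether one universal method can be accelerated and optimal against all moving comparators.

**Dynamic Regret.** For Lipschitz losses, the optimal regret against comparators of path length $P$ is $\Theta(\sqrt{T(1+P)})$ [3]. For smooth losses, the bound $O(\sqrt{(1+P)(1+P+V_T)})$ was obtained in [4] and recently rederived by a general reduction [5]. Other recent work treats unbounded domains [6] and interval regret [7]. Tracking error for drifting smooth objectives is studied in [8]. Deterministic offline universality under Hölder smoothness and quadratic growth has been settled in [9].

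The usual way to adapt to $P$ is an ensemble whose members share one gradient. Acceleration makes this difficult. It needs gradients at averaged points, and the right amount of averaging depends on $P$, $V_T$, $L$ and $\nu$.

**Our Contributions.**

(i) For convex losses, we determine the minimax dynamic regret up to logarithmic factors, and attain it with one universal algorithm for all comparators simultaneously (Theorems 1 and 2). The algorithm runs one configuration at a time. It pays for trying aggressive configurations with negative regret that it has already certified.

(ii) For strongly convex losses, we replace the factor $(\log T)^{(1-\nu)/(1+\nu)}$ in [2, Theorem 3] by one that is bounded in $T$ for every $\nu>0$ (Theorem 3).

*Table 1. Regret bounds with $m=1+P/D$. The quantities $L$, $D$, $\|\nabla f_1(x_1)\|$ and, in the last row, $\lambda$ and $\hat G$ are treated as constants.*

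| Setting | Earlier bound | This paper |
|---|---|---|
| Hölder, static | $\sqrt{V_T}+T^{\frac{1-\nu}2}$ [2] | the next row with $m=1$ |
| Hölder, dynamic | — | $\tilde O\big(1+T^{\frac{1-3\nu}2}+\sqrt{mV_T}+m^{\frac{3+5\nu}{6+4\nu}}V_T^{\frac{\nu}{3+2\nu}}T^{\frac{3-3\nu}{6+4\nu}}\big)$ |
| Smooth, dynamic | $\sqrt{mV_T}+m$ [4, 5] | $\tilde O\big(1+\sqrt{mV_T}+m^{4/5}V_T^{1/5}\big)$ |
| Strongly convex, static | $\log(2+V_T)+(\log T)^{\frac{1-\nu}{1+\nu}}$ [2] | $\log(2+V_T)+\min\{\log T,1/\nu\}$ |

**Organization.** Section 2 fixes the setting. Sections 3 and 4 state the convex and strongly convex results, and Section 5 concludes. The appendices contain the proofs.

## 2 Problem Setups and Preliminaries

**Notations.** Norms are Euclidean, $\Pi$ is the projection onto $\mathcal X$, and $a_{s:k}=\sum_{i=s}^ka_i$. The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ involve only absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log T$. We write $\mathcal D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

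### 2.1 Online Optimization: Dynamic Regret and Gradient Variation

In round $t$ the learner plays $x_t\in\mathcal X$ and observes only $g_t=\nabla f_t(x_t)$. We set $g_0=0$.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is convex and compact, with diameter at most $D$. Each $f_t:\mathbb R^d\to\mathbb R$ is convex and $(L,\nu)$-Hölder smooth. For $\nu=0$, $\nabla f_t$ may be any fixed selection of subgradients.

For comparators $u_1,\dots,u_T\in\mathcal X$, define
$$\mathrm{Reg}_T(u_1,\dots,u_T)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.$$
The regret is at most the *linearized regret* $\sum_t\langle g_t,x_t-u_t\rangle$. The gradient variation is $V_T=\sum_t\varepsilon_t^2$, where $\varepsilon_1=0$ and $\varepsilon_t=\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|$. Integration along segments shows that
$$f_t-f_s\ \text{ is }\ \varepsilon_{s+1:t}\text{-Lipschitz on }\mathcal X\qquad(s\le t).\tag{2}$$

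### 2.2 Optimism and Inexact Smoothness

We use the standard inequality for optimistic online gradient descent (OGD) [10]. If $z=\Pi[w-\gamma g']$ and $w^+=\Pi[w-\gamma g]$, then for all $u\in\mathcal X$,
$$\langle g,z-u\rangle\le\frac{\|w-u\|^2-\|w^+-u\|^2}{2\gamma}+\min\{\gamma\|g-g'\|^2,D\|g-g'\|\}-\frac{\|z-w\|^2}{2\gamma}-\frac{\|z-w^+\|^2}{4\gamma}.\tag{3}$$
It follows by adding the two projection inequalities and bounding $\langle g-g',z-w^+\rangle$.

The next lemma is a form of the known view of Hölder smoothness as inexact smoothness [11, 12, 2].

**Lemma 1.** *If $f$ is convex and $(L,\nu)$-Hölder smooth, then for all $x,y$ and $s>0$,*
$$\|\nabla f(x)-\nabla f(y)\|^2\le4L^2s^{2\nu}+4Ls^{\nu-1}\mathcal D_f(x,y).$$

## 3 Convex Online Learning with Hölder Smoothness

### 3.1 A Universal Accelerated Algorithm

We play a moving average, with memory $K$, of the iterates of an optimistic learner. This idea comes from stabilized online-to-batch conversion [13, 14, 15]. Averaging reduces the error caused by non-smoothness, but it lags behind drifting losses.

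To pay for the lag, we make the learner earn negative regret whenever it moves, at any spatial scale. We attach $M$ anchors to it, with radii $r_j=2^{-j}D$. Mixing an iterate with an anchor resembles elastic averaging [16], and counting displacements at dyadic radii is familiar from proofs of Lépingle's inequality [17].

**Algorithm 1 (Anchored optimistic OGD).** The inputs are a step size $\gamma$, an integer $M$, a point $y_0$ and a gradient $g_0$. Set $w_0=c_0^1=\dots=c_0^M=y_0$. In step $k\ge1$:

1. Output $z_k=\Pi[w_{k-1}-\gamma g_{k-1}]$, receive $g_k$, and set $w_k^+=\Pi[w_{k-1}-\gamma g_k]$.
2. Start with $J=\emptyset$ and $w=w_k^+$. While some $j\notin J$ has $\|c^j_{k-1}-w\|>r_j$, add it to $J$ and set $w=(Mw_k^++\sum_{j\in J}c_{k-1}^j)/(M+|J|)$.
3. Set $w_k=w$. Set $c_k^j=w$ for $j\in J$, and $c_k^j=c_{k-1}^j$ otherwise.

The *error* and the *energy* of step $k$ are
$$\chi_k=\min\{\gamma\|g_k-g_{k-1}\|^2,\ D\|g_k-g_{k-1}\|\},\qquad e_k=\|z_k-w_{k-1}\|^2+\|z_k-w_k^+\|^2+d_k,$$
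where $d_k=\|w_k-w_k^+\|^2+\frac1M\sum_j\|c_k^j-c_{k-1}^j\|^2$.

A *trial* runs this learner with a budget $b$ and a memory $K$. It continues until it has lost a few times the current *stake* $A$, or has gained much more than that. Inside a trial, rounds are numbered locally from $0$.

**Algorithm 2 (Trial$(b,K)$, given $A$ and $M$).**

1. *Reset round.* Play a minimizer over $\mathcal X$ of $\langle g,\cdot\rangle$, where $g$ is the last observed gradient. Call this round's loss $f_0$ and the observed gradient $g_0$.
2. Let $y_0$ be the average of the last $30M^3K$ played points, or of all of them if there are fewer. Start Algorithm 1 at $y_0$ with $\gamma=D^2/b$. Set $U_0=R_0=0$.
3. For $k=1,2,\dots$:
   - Set $y_k=(Ky_{k-1}+z_k)/(K+1)$.
   - If $U_{k-1}+\langle g_{k-1},y_k-z_k\rangle>6A$, stop without playing. The trial is **lost**.
   - Otherwise play $y_k$, pass the gradient $g_k$ to Algorithm 1, and set
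   $$U_k=U_{k-1}+\langle g_k,y_k-z_k\rangle+\chi_k-\frac{e_k}{8\gamma},\qquad R_k=U_k-\frac{e_{1:k}}{8\gamma}.$$
   - If $R_k\le-11M^2A$, stop. The trial is **won**.

The outer loop is a guess-and-check procedure, a device that [2] uses offline to detect smoothness. Here the checks concern regret, and one win pays for all the lost trials since the search last restarted.

**Algorithm 3 (Universal accelerated online learning).** Set $A=0$. Epoch $i\ge0$ consists of the rounds $2^i\le t<2^{i+1}$ and uses $M=i+2$. Perform *sweeps* repeatedly. A sweep runs Trial$(b,K)$ for $b=2^{1-M}A,\dots,A/2,A$ in the outer loop and $K=1,2,4,\dots,2^{M-1}$ in the inner loop. After each played round $t$, the first applicable rule below ends the sweep.

- (a) If $D\|g_t-g_{t-1}\|\ge A$, set $A\leftarrow2D\|g_t-g_{t-1}\|$.
- (b) Round $t$ is the last of its epoch.
- (c) The current trial is won.

If all $M^2$ trials are lost, the sweep is *exhausted*, and $A\leftarrow2A$. While $A=0$, rule (a) ends the sweep at its first reset round, so no division by zero occurs.

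To state the guarantee, put $m_K=\min\{1+P/D,\ T/K\}$ and
$$\Psi(V,P)=LD^{1+\nu}+\min_{1\le K\le T}\Big\{K^{3/2}D\sqrt{m_KV}+LD^{1+\nu}\,m_K^{\frac{1+\nu}2}\,T^{\frac{1-\nu}2}K^{-\nu}\Big\}.\tag{4}$$

**Theorem 1.** *Under Assumption 1, for every $T\ge1$ and all $u_1,\dots,u_T\in\mathcal X$, Algorithm 3 satisfies*
$$\mathrm{Reg}_T(u_1,\dots,u_T)\lesssim\log^6(2T)\,\big(\Psi(V_T,P_T)+D\|\nabla f_1(x_1)\|\big).$$
*The algorithm is deterministic, and its only inputs are $\mathcal X$ and $D$.*

**Remark 1.** Let $m=1+P/D$, $W=D\sqrt{mV}$ and $H=LD^{1+\nu}m^{(1+\nu)/2}T^{(1-\nu)/2}$. Taking $K=(H/W)^{2/(3+2\nu)}$, clipped to $[1,T]$, gives
$$\Psi(V,P)\lesssim W+H^{\frac3{3+2\nu}}W^{\frac{2\nu}{3+2\nu}}+LD^{1+\nu}\big(1+T^{\frac{1-3\nu}2}\big).$$
This is the bound in Table 1.

**Remark 2.** Bound (1) corresponds to $P=0$ and $K=1$ in (4). For $0<\nu<1$, Theorem 1 improves on it by a power of $T$ whenever $V_T\le T^{1-\nu-c}$ for some $c>0$. For example, when $\nu=1/2$, the term $T^{1/4}$ becomes $\tilde O(T^{3/16})$ for bounded $V_T$, and polylogarithmic for $V_T=0$. When $P=0$ and either $\nu\in\{0,1\}$ or $V_T\gtrsim L^2D^{2\nu}T^{1-\nu}$, bound (1) is already optimal, and it is better than ours by the logarithmic factor.

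### 3.2 A Matching Lower Bound

**Theorem 2.** *Let $\nu\in[0,1]$, $L,D>0$, $V,P\ge0$ and $T\ge2$. There is a dimension $d$, polynomial in $T$, for which the following holds on a ball of diameter $D$. Take any randomized algorithm, which may know all parameters and may also observe $f_t(x_t)$. Then there are fixed losses satisfying Assumption 1, with $V_T\le V$ and $\sup_{\mathcal X}\|\nabla f_1\|\le LD^\nu$, and fixed comparators with $P_T\le P$, such that*
$$\mathbb E\,\mathrm{Reg}_T(u_1,\dots,u_T)\gtrsim\Psi(V,P).$$

Thus not knowing $L,\nu,V,P$ and $T$ costs at most logarithmic factors.

## 4 Strongly Convex Online Learning with Hölder Smoothness

For strongly convex losses, a sharper analysis of the algorithm in [2, Theorem 3] removes the horizon from the smoothness term.

**Theorem 3.** *Under Assumption 1, let each $f_t$ be $\lambda$-strongly convex on $\mathcal X$, and let $\hat G=\max_t\varepsilon_t$. Start at $\hat x_1\in\mathcal X$ and run $x_t=\Pi[\hat x_t-\eta_tg_{t-1}]$, $\hat x_{t+1}=\Pi[\hat x_t-\eta_tg_t]$ with $\eta_t=6/(\lambda t)$. The static regret is*
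$$O\left(\frac{\|g_1\|^2}{\lambda}+\frac{\hat G^2}{\lambda}\log\Big(1+\frac{V_T}{\hat G^2}\Big)+\frac{L^2D^{2\nu}}{\lambda}\min\Big\{\log T,\ \frac1\nu+\log\Big(1+\frac{LD^{\nu-1}}{\lambda}\Big)\Big\}\right),$$
*where the middle term is zero if $\hat G=0$.*

**Remark 3.** A logarithm of $LD^{\nu-1}/\lambda$ also appears in the proof in [2], where it is treated as a constant.

## 5 Conclusion

With one gradient per round, a single universal algorithm is nearly minimax optimal for every Hölder exponent, gradient variation and path length. We have not optimized the power of the logarithm, and we do not know whether any logarithmic loss is necessary. Extending Theorem 1 to unbounded domains or to noisy gradients is also left open.

## Appendix A. Omitted Details for Sections 2 and 3

### A.1 Proof of Lemma 1

Let $a=\|\nabla f(x)-\nabla f(y)\|$ and $\sigma=2Ls^\nu$. There is nothing to prove if $a\le\sigma$, so assume $a>\sigma$. The function $\mathcal D_f(\cdot,y)$ is nonnegative and Hölder smooth. A step of length $\rho$ from $x$ against its gradient therefore gives
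$$0\le\mathcal D_f(x,y)-\rho a+L\rho^{1+\nu}.$$
For $\rho=sa/\sigma$ we have $L\rho^\nu\le a/2$. Hence $a^2\le(2\sigma/s)\mathcal D_f(x,y)$. ∎

### A.2 Useful Lemmas for Theorem 1

For Algorithm 1, define $\bar e_k=e_k+16r_M^2$ and
$$\Phi_k(u)=\|w_k-u\|^2+\frac1M\sum_{j=1}^M\|c_k^j-u\|^2\in[0,2D^2]\qquad(u\in\mathcal X).$$

**Lemma 2 (Anchors).** *For every gradient sequence, all $u\in\mathcal X$ and all $1\le s\le k$:*

*(i) $e_k\le3D^2$, and $\langle g_k,z_k-u\rangle\le\frac{\Phi_{k-1}(u)-\Phi_k(u)}{2\gamma}+\chi_k-\frac{e_k}{4\gamma}$.*

*(ii) $\|z_s-z_k\|^2+\|w_{s-1}-z_k\|^2\lesssim M\bar e_{s:k}$.*

*(iii) $\sum_{i=s}^k\langle g_i,z_i-u\rangle\le\chi_{s:k}+\frac C\gamma\big(\|z_k-u\|^2+M\bar e_{s:k}\big)$.*

*(iv) If $u_1,\dots,u_n\in\mathcal X$ has path length $p$ and $b=D^2/\gamma$, then*
$$\sum_{k=1}^n\frac{\Phi_{k-1}(u_k)-\Phi_k(u_k)}{2\gamma}\le2b+\min\Big\{\frac{2bp}D,\ \min_{1\le j\le M}\Big(\frac{4r_jp}{\gamma}+\frac{4MDe_{1:n}}{\gamma r_j}\Big)\Big\}.\tag{5}$$

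*Proof.* (i) Give $w_k^+$ mass $1$ and each anchor mass $1/M$. Step 2 replaces a set of points by their barycenter. This lowers their weighted sum of squared distances to any $u$ by exactly $d_k$. Combine this with (3). Also $d_k\le D^2$, as one sees by comparing the barycenter with $w_k^+$.

We record two further facts. First, $\|c_k^j-w_k\|\le r_j$ always holds. Second, adding $j$ to $J$ increases the weighted sum of squared distances to the barycenter by at least $r_j^2/(M+1)$. So if $c^j$ moves in step $k$, then $r_j^2\le2Me_k$. Since also $\|c_k^j-c_{k-1}^j\|^2\le Me_k$, we get
$$\|c_k^j-c_{k-1}^j\|\le2Me_k/r_j.\tag{6}$$

(ii) Let $\delta=\|w_l-w_{s-1}\|$ with $l\ge s$. If $\delta>4r_M$, choose $j$ with $\delta/8\le r_j<\delta/4$. Then $\|c_l^j-c_{s-1}^j\|\ge\delta/2$, and (6) gives $\delta^2\le32Me_{s:l}$. In all cases $\delta^2\le32M\bar e_{s:l}$. Now use $\|z_i-w_{i-1}\|^2\le e_i$ for $i=s$ and $i=k$.

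(iii) Anchors that do not move during steps $s,\dots,k$ cancel in $\Phi_{s-1}(u)-\Phi_k(u)$. Each other anchor satisfies $\|c_{s-1}^j-u\|^2\le2\|w_{s-1}-u\|^2+4Me_{s:k}$. Sum (i) and apply (ii).

(iv) Let $(v_k)$ be one of the sequences $(w_k)$ or $(c_k^l)$. Summation by parts gives
$$\sum_{k=1}^n\big(\|v_{k-1}-u_k\|^2-\|v_k-u_k\|^2\big)\le D^2+\sum_{k<n}\big(\|v_k-u_{k+1}\|^2-\|v_k-u_k\|^2\big).$$
The right side is at most $D^2+2Dp$.

For the other bounds, fix $j$. Take $v'=v$ if $v=c^l$ with $l<j$, and $v'=c^j$ otherwise. Then $\|v_k-v'_k\|\le2r_j$, and $v'$ has path length at most $2Me_{1:n}/r_j$ by (6). Replacing $v$ by $v'$ in the last sum changes it by at most $4r_jp$. A second summation by parts bounds the right side by $2D^2+4r_jp+4MDe_{1:n}/r_j$. The masses add up to $2$, which gives (5). ∎

Call the minimum in (5) the *path cost* of a trial. It is zero when the comparator is constant during the trial.

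For a sweep with stake $A$, let $A^+$ be the stake when it ends, or the current stake if it is unfinished. Every round of the sweep satisfies $D\|g_t-g_{t-1}\|\le A^+$. A reset round therefore has linearized regret at most $A^+$ against any point.

If a trial has played $n$ rounds after its reset, define its *charge* as $A^++2b+R_n$. By Lemma 2(i) and (iv),
$$\text{linearized regret of a trial}\ \le\ \text{charge}+\text{path cost}.\tag{7}$$

**Lemma 3 (Accounting).** *Let $A_t$ be the stake just after round $t$, and let $M$ belong to the epoch of $t$. The total charge up to round $t$ is at most $28M^3A_t$. Moreover, for all $s\le t$ and $u\in\mathcal X$,*
$$\sum_{i=s}^t\langle g_i,x_i-u\rangle\le28M^3A_t.$$

*Proof.* The test made before each play ensures
$$R_k\le U_k\le6A+2D\|g_k-g_{k-1}\|\le8A^+.\tag{8}$$
So a trial has charge at most $11A^+$, and a sweep has charge at most $11M^2A^+$.

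A sweep ended by rule (c) has $A^+=A$. Its charge is at most $11(M^2-1)A+3A-11M^2A\le0$. Before the sweep containing $t$, at most $M-2$ sweeps ended by rule (b). All the remaining earlier sweeps have $A^+\ge2A$, so their values of $A^+$ sum to at most $2A_t$. Hence any collection of whole sweeps, including the current one, has charge at most $11M^2(M+1)A_t$.

An interval may also begin inside a sweep. By Lemma 2(i), local rounds $l,\dots,n$ of a trial contribute at most $b+R_n-R_{l-1}$. Here $R_{l-1}\ge-11M^2A$, because the trial had not been won. So the partial sweep contributes at most $22M^2A_t$. Finally, $11M^2(M+3)\le28M^3$ for $M\ge2$. ∎

The next lemma shows that the energy pays for the lag. Within a trial, put $\delta_0=f_0(y_0)-\min_{\mathcal X}f_0$ and $B_k=\mathcal D_{f_k}(y_{k-1},y_k)$. Since $y_k-z_k=K(y_{k-1}-y_k)$,
$$\Lambda_k:=\langle g_k,y_k-z_k\rangle+KB_k=K\big(f_k(y_{k-1})-f_k(y_k)\big).$$

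**Lemma 4 (Lag).** *Run the updates of a trial for $n\le2^{M-2}$ steps, ignoring the stopping rules, and let $V=\sum_{k=1}^n\varepsilon_k^2$. Then*
$$\Lambda_{1:n}\le2K\delta_0+\chi_{1:n}+\frac{e_{1:n}+D^2}{8\gamma}+C\gamma M^3K^3V.$$

*Proof.* Let $\alpha\in(0,1/2]$, to be chosen below, and let $\beta=K/(K+\alpha)$. For a sequence $(q_s)$ write $\mathcal S_k[q]=\sum_{s=1}^k\beta^{k-s}q_s$. Then $\mathcal S_k[q]$ is a convex combination of the sums $q_{s:k}$, with weights that do not depend on $q$. Also,
$$q_{1:n}=(1-\beta)\sum_{k<n}\mathcal S_k[q]+\mathcal S_n[q].\tag{9}$$

Let $a_k=\|z_k-y_k\|=K\|y_k-y_{k-1}\|$. The point $y_k$ is a convex combination of $w_0,z_1,\dots,z_k$. The points $w_0,z_1,\dots,z_i$ have total weight $(K/(K+1))^{k-i}$. By Lemma 2(ii), $a_k^2\lesssim M\sum_{i\le k}(K/(K+1))^{k-i}\bar e_i$. Consequently,
$$a_k^2\lesssim M\mathcal S_k[\bar e],\qquad\sum_{k\le n}a_k^2\lesssim KM\bar e_{1:n}.\tag{10}$$

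Fix $k$ and put $G_s=f_s(y_s)-f_s(y_k)$, so that $G_0\le\delta_0$ and $G_k=0$. By (2),
$$\Lambda_s\le K(G_{s-1}-G_s)+K\varepsilon_s\|y_{s-1}-y_k\|\le K(G_{s-1}-G_s)+\varepsilon_sa_{s:k}.$$
Multiply by $\beta^{k-s}$ and sum over $s$. Since $K(1/\beta-1)=\alpha$, we obtain
$$\mathcal S_k[\Lambda]\le\beta^{k-1}K\delta_0+\alpha\mathcal S_k[G]+\mathcal S_k[\zeta],\qquad\text{where }\zeta_i=a_i\mathcal S_i[\varepsilon].$$

Convexity and $B_s\ge0$ give $G_s\le\Lambda_s+\langle g_s,z_s-y_k\rangle$. Apply Lemma 2(iii) with $u=y_k$ to each window $[s,k]$, take the convex combination, and use (10). This yields
$$\mathcal S_k[G]\le\mathcal S_k[\Lambda]+\mathcal S_k[\chi]+\frac{C_0M}\gamma\mathcal S_k[\bar e]$$
for an absolute constant $C_0\ge1$. Substitute this into the previous bound and sum over $k$ as in (9):
$$(1-\alpha)\Lambda_{1:n}\le K\delta_0+\alpha\chi_{1:n}+\frac{\alpha C_0M}\gamma\bar e_{1:n}+\zeta_{1:n}.$$

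Choose $\alpha=1/(32C_0M)$. Young's convolution inequality gives $\sum_i\mathcal S_i[\varepsilon]^2\le V/(1-\beta)^2\lesssim K^2M^2V$. By Cauchy–Schwarz and (10),
$$\zeta_{1:n}\le C\sqrt{K^3M^3V\bar e_{1:n}}\le\frac{\bar e_{1:n}}{32\gamma}+C'\gamma K^3M^3V.$$
The lemma follows from $1-\alpha\ge1/2$ and $\bar e_{1:n}\le e_{1:n}+D^2$. ∎

**Lemma 5 (Lost trials).** *Let $\tau\ge1$ and $h=LD^{1+\nu}\tau^{(1-\nu)/2}K^{-\nu}$. For each round $t$ put $q_t=M^3K^3D^2\varepsilon_t^2+h^2/\tau$. If Trial$(b,K)$ with $b\ge16h$ is lost, then*
$$3A\le2K\delta_0+\frac Cb\sum_{t\in\text{trial}}q_t.\tag{11}$$
*Suppose also that its reset round is at a time at least $30M^3K$. Let $I$ consist of the trial and the rounds averaged in $y_0$. Then*
$$Ab\lesssim\sum_{t\in I}q_t.\tag{12}$$

*Proof.* Suppose the test fails at step $n$. Every round played in the trial has $D\|g_t-g_{t-1}\|<A$, since rule (a) did not end the sweep.

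Suppose first that $n=1$, and let $p$ be the point played in the reset round. Convexity gives $\langle g_0,y_0-p\rangle\le\delta_0$, and the choice of $p$ gives $\langle g_0,p-z_1\rangle\le A$. Hence $6A<\delta_0+A$, which implies (11).

Now let $n\ge2$. For the analysis, complete step $n$ with the loss $f_n=f_{n-1}$. Apply Lemma 1 with $s=D/(K\sqrt\tau)$. For $k\ge2$ this gives
$$2\chi_k\le4\gamma\varepsilon_k^2+\frac{16h^2}{b\tau}+\frac{16h}bKB_k,$$
and the last term is at most $KB_k$. Also $\chi_1\le A$. By Lemma 4,
$$U_n=\Lambda_{1:n}-KB_{1:n}+\chi_{1:n}-\frac{e_{1:n}}{8\gamma}\le2K\delta_0+2A+\frac b8+\frac Cb\sum_{t\in\text{trial}}q_t.$$
Since $\|y_n-y_{n-1}\|\le D/K$, we have $D\|g_n-g_{n-1}\|\le h$. Therefore
$$6A<U_{n-1}+\langle g_{n-1},y_n-z_n\rangle\le U_n+\frac{3b}8+h.$$
Together with $16h\le b\le A$, this proves (11).

For (12), let $N=30M^3K$. Jensen's inequality, (2) and Lemma 3 give
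$$\delta_0\le\frac{28M^3A}N+D\Big(N\sum_{t\in I}\varepsilon_t^2\Big)^{1/2}.$$
With $Q=\sum_{t\in I}q_t$, inequality (11) now gives $A\lesssim\sqrt Q+Q/b$. Since $b\le A$, we get $Ab\lesssim Q$. ∎

### A.3 Proof of Theorem 1

Rounding $K$ down to a power of two changes the expression in (4) by at most a constant factor. So fix a power of two $K\le T$, and write $m=m_K$. Let $\bar M=\lfloor\log_2T\rfloor+2$ and
$$\Gamma=D\|g_1\|+LD^{1+\nu}+K^{3/2}D\sqrt{mV_T}+LD^{1+\nu}m^{\frac{1+\nu}2}T^{\frac{1-\nu}2}K^{-\nu}.$$
We show that the regret is $O(\bar M^6\Gamma)$.

**Step 1: the stake is $O(\bar M^3\Gamma)$.** Rule (a) sets the stake to at most $2(D\|g_1\|+LD^{1+\nu}+D\sqrt{V_T})\le2\Gamma$. It remains to consider a sweep exhausted in epoch $i$. Put $\tau=2^i$.

If $\tau<30M^3$, then $\tau$ and $M$ are bounded by absolute constants. Trial$(A,1)$ was lost, and it has $\delta_0\le D\sup_{\mathcal X}\|\nabla f_0\|\lesssim\Gamma$. Either $A<16h$ or (11) applies. In both cases $A\lesssim\Gamma$.

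Otherwise, let $K'$ be the largest power of two with $K'\le K$ and $30M^3K'\le\tau$. Its value of $h$ in Lemma 5 satisfies
$$h\lesssim M^3LD^{1+\nu}\big(\tau^{\frac{1-\nu}2}K^{-\nu}+\tau^{\frac{1-3\nu}2}\big)\lesssim M^3\Gamma,$$
because $\tau^{(1-3\nu)/2}\le1+T^{(1-\nu)/2}K^{-\nu}$. Trial$(A,K')$ was lost. So either $A<16h$, or (12) gives $A^2\lesssim M^3K^3D^2V_T+h^2$. In both cases $A\lesssim M^3\Gamma$.

Hence $A_T\lesssim\bar M^3\Gamma$. By Lemma 3, the total charge is $O(\bar M^6\Gamma)$.

**Step 2: averaging the comparator.** Let $N=30\bar M^3K$. Split the rounds into blocks of length $2N$, the last possibly shorter. There are at most $T/K$ blocks. Let $\bar u_t$ be the average of the comparators in the block of $t$. The path length of $\bar u$ is at most $\min\{2P_T,DT/K\}\le2Dm$.

Let $V_J$ and $P_J$ be the variation and the comparator path length inside a block $J$. Jensen's inequality for the first loss of $J$, followed by (2), gives
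$$\sum_{t\in J}\big(f_t(\bar u_t)-f_t(u_t)\big)\le(2N)^{3/2}\sqrt{V_J}\,\min\{D,P_J\}.$$
We have $\sum_J\min\{D,P_J\}^2\le D^2m$. By Cauchy–Schwarz, the sum over blocks is at most $(2N)^{3/2}D\sqrt{mV_T}\lesssim\bar M^{9/2}\Gamma$. By (7), it remains to bound the path costs against $\bar u$.

**Step 3: path costs.** Define $h$ and $q_t$ as in Lemma 5, with memory $K$, with $\tau=T/m$, and with $\bar M$ in place of $M$. Set
$$b_*=16\bar M^{7/2}\big(h+K^{3/2}D\sqrt{V_T/m}\big).$$

Consider a trial with budget $b$, any memory and $n\ge1$ steps, during which $\bar u$ has path length $p$. Let $b_0=2^{1-M}A$ be the smallest budget of its sweep. If $b\le2b_*$ or $b=b_0$, the first option in (5) is $O((b_*+b_0)p/D)$.

Otherwise, choose $j$ with $r_j/D\in[x,2x)$, where $x=\max\{b_*/b,2^{-M}\}$. The trial had not ended before its last step, so (8) gives
$$\frac{e_{1:n-1}}{8\gamma}=U_{n-1}-R_{n-1}\le8A+11M^2A.$$
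Also $e_n/\gamma\le3A$. By (5), the path cost is
$$O\big((b_*+b_0)p/D+M^3Ab/b_*\big).\tag{13}$$

Over all trials, the terms $b_*p/D$ sum to at most $2mb_*$. The terms $b_0p/D$ sum to at most $A_T$ in each epoch, since an epoch has $2^{M-2}$ rounds.

The last term of (13) is needed only in sweeps that cross a block boundary and whose largest budget $\hat b$ exceeds both $2b_*$ and $b_0$. Such a sweep contains a round later than $2N$ and lies in one epoch, so it starts after round $N$. It therefore ran and lost Trial$(\hat b/2,K)$, where $\hat b/2\ge16h$. Let $I$ be the sweep together with the $N$ preceding rounds. By (12), $A\hat b\lesssim\sum_{t\in I}q_t$. The budgets used in the sweep sum to at most $2M\hat b$. So the last terms of (13) in this sweep sum to
$$O\Big(\frac{\bar M^4}{b_*}\sum_{t\in I}q_t\Big).$$

A round $t$ lies in $I$ only if the sweep meets $[t,t+N]$. At most two sweeps meet this interval without lying inside it. At most one sweep lies inside it and crosses a block boundary. So each round lies in at most three of the sets $I$.

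Since $q_{1:T}=\bar M^3K^3D^2V_T+mh^2$, the total path cost is
$$O\Big(mb_*+\bar MA_T+\frac{\bar M^4}{b_*}\big(\bar M^3K^3D^2V_T+mh^2\big)\Big)=O(\bar M^4\Gamma).$$
Here we used that $mh$ is the last term of $\Gamma$. Adding the three steps proves the theorem. ∎

### A.4 Proof of Theorem 2

We use Nemirovski's hard function [18], local smoothing [19] and random hidden directions [20]. To obtain drift, we keep one hard function fixed and slowly vary a linear term. By rescaling, assume that $\mathcal X$ is the unit ball, so $D=2$. It suffices to give random instances, since averaging then yields a fixed one.

**Smoothing.** For a convex 1-Lipschitz function $F$ and $s>0$, let
$$F^s(x)=\min_y\Big\{F(y)+\frac{\|x-y\|^2}{2s}\Big\}.$$
We use the following standard properties of this Moreau envelope.

- It is convex and 1-Lipschitz, and its gradient is $1/s$-Lipschitz.
- It satisfies $F-s/2\le F^s\le F$, and $F^s\ge0$ if $F\ge0$.
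- Its value and gradient at $x$ depend only on $F$ on the closed ball of radius $s$ around $x$.

Since $\min\{2,r/s\}\le2(r/s)^\nu$, the function $GF^s$ is $(L,\nu)$-Hölder smooth whenever $0\le G\le Ls^\nu/2$.

**Hidden directions.** We use at most $2T$ independent random unit vectors. Each has entries $\pm d_0^{-1/2}$ on its own set of $d_0$ coordinates, so they are orthonormal. Each is assigned a *release round*. Call $x\in\mathcal X$ *$t$-blind* if $|\langle v,x\rangle|\le s$ for every direction $v$ released in round $t$ or later.

Suppose that, at every $t$-blind point, $f_t$ has the same value and gradient as a function $\hat f_t$ that involves only directions released by round $t$. Run the algorithm against the functions $\hat f_t$. Its play in round $t$ is independent of the directions released in round $t$ or later. By Hoeffding's inequality, every play $x_t$ is $t$-blind, except with probability $4T^2e^{-d_0s^2/2}$. On this event, the runs against $\hat f_t$ and $f_t$ coincide, by induction on $t$.

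Below, $1/s$ is polynomial in $T$, the regret is always at least $-4GT$, and the bounds for blind plays are $\Omega(G)$. A polynomial $d_0$ therefore preserves half of each bound in expectation. We may thus assume that all plays are blind.

Let $\psi_1(K)$ and $\psi_2(K)$ denote the two terms inside the minimum in (4).

**Instance 1: a fixed loss.** For $N\in\{1,T\}$, release $v_i$ in round $i\le N$. Let $s=1/(14N^{3/2})$, $G=Ls^\nu/2$ and $f_t=GF^s$, where
$$F(x)=\max\Big\{0,\ \max_{i\le N}\big(\langle v_i,x\rangle+N^{-1/2}-5is\big)\Big\}.$$
For $t\le N$, within distance $s$ of a $t$-blind point, every piece $i>t$ lies below piece $t$. So we may obtain $\hat f_t$ by deleting those pieces.

For $t\le N$ we have $F^s(x_t)\ge N^{-1/2}-7Ns=1/(2\sqrt N)$. The nonnegative function $F^s$ vanishes at $u=-N^{-1/2}\sum_iv_i$. The regret is therefore at least $G\sqrt N/2\gtrsim LN^{(1-3\nu)/2}$. This gives the lower bounds $\Omega(L)$ and $\Omega(\psi_2(T))$, with $V_T=P_T=0$.

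**Instance 2: linear losses.** Let $f_1=0$. For $t\ge2$, let $f_t$ be the first coordinate multiplied by $\pm\sqrt{V/(4T)}$, with independent uniform signs. Split these rounds into $\min\{T-1,1+\lfloor P/D\rfloor\}$ consecutive groups of nearly equal size, and use the best fixed point in each group. Then $V_T\le V$ and $P_T\le P$. The learner's expected loss is zero. By Khintchine's inequality, the expected regret is $\Omega(\sqrt{m_1V})=\Omega(\psi_1(1))$.

**Instance 3: slow drift.** Fix an integer $2\le N\le T$. Put $n=\lfloor T/N\rfloor$, $\tau=4T/m_N$ and $s=1/(30N\sqrt\tau)$. For $j\le n$ and $i\le N$, write $(j,i)$ for round $(j-1)N+i$. Release $v_{j,i}$ in round $(j,i)$, and a further direction $v_{j,0}$ in round $(j,1)$. Define
$$F(x)=\max\Big\{0,\ \max_{j\le n,\ 1\le i\le N}\Big(\frac{\langle v_{j,0},x\rangle}{2\sqrt N}+\frac{\langle v_{j,i},x\rangle}2-4is\Big)\Big\}.$$
In round $t=(j,i)$, the loss is
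$$f_t(x)=G\Big(F^s(x)-\omega_i\frac{\langle v_{j,0},x\rangle}{2\sqrt N}\Big),\qquad\omega_i=\frac{\min\{i,N-i\}}N,\qquad G=\min\Big\{\frac{Ls^\nu}2,\ 2N^{3/2}\sqrt{\frac VT}\Big\}.$$
After round $nN$, the loss is $GF^s$. These losses satisfy Assumption 1, and their gradients have norm at most $L$. Since $\omega_N=0$, every $\varepsilon_t$ is at most $G/(2N^{3/2})$. Hence $V_T\le V$.

Consider points within distance $s$ of a $(j,i)$-blind point. There the pieces with $j'>j$ are negative, and the pieces $(j,i')$ with $i'>i$ lie below piece $(j,i)$. So we may obtain $\hat f_t$ by deleting all later pieces. Moreover,
$$F^s(x_t)\ge\frac{\langle v_{j,0},x_t\rangle}{2\sqrt N}-5Ns.$$
Since $F^s\ge\omega_iF^s$, the learner's loss satisfies
$$f_t(x_t)\ge-5GNs\,\omega_i=-\frac{G\omega_i}{6\sqrt\tau}.$$

To build the comparator, let $m'=\min\{n,1+\lfloor P/D\rfloor\}\ge m_N/2$. Divide $\{1,\dots,n\}$ into at most $m'$ consecutive groups, each of size at most $\lceil n/m'\rceil\le\tau/N$. During the rounds of a group $\mathcal G$, use
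$$u=\sqrt{\frac N{2\tau}}\ \sum_{j\in\mathcal G}\Big(v_{j,0}-\frac1{\sqrt N}\sum_{i=1}^Nv_{j,i}\Big),$$
and keep the last comparator after round $nN$. Then $\|u\|\le1$, $P_T\le P$ and $F^s(u)=0$. In round $(j,i)$ we have $f_t(u)\le-G\omega_i/(3\sqrt\tau)$. Rounds after $nN$ contribute nonnegative regret.

Since $\sum_i\omega_i\ge N/5$ and $nN\ge T/2$, the regret is at least
$$\frac{GT}{60\sqrt\tau}\gtrsim\min\{\psi_1(N),\psi_2(N)\}.$$

**Combining the instances.** If $\psi_1(1)\ge\psi_2(1)$, the minimum in (4) is at most $2\psi_1(1)$, which Instance 2 matches. If $\psi_1(T)<\psi_2(T)$, it is at most $2\psi_2(T)$, which Instance 1 matches.

Otherwise, let $N\ge2$ be the first integer with $\psi_1(N)\ge\psi_2(N)$. The minimum is then at most $2\psi_2(N-1)\le8\psi_2(N)$, which Instance 3 matches. Finally, Instance 1 matches the term $LD^{1+\nu}$. Choosing the instance with the larger bound completes the proof. ∎

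## Appendix B. Omitted Details for Section 4

### B.1 Proof of Theorem 3

Sum (3) with $\gamma=\eta_t$. The distance terms add up to at most
$$\frac\lambda{12}\sum_t\|\hat x_t-u\|^2\le\sum_t\Big(\frac\lambda2\|x_t-u\|^2+\frac\lambda{10}\|x_t-\hat x_t\|^2\Big).$$
Strong convexity cancels the first part. We have $x_1=\hat x_1$, and $t/12-1/10\ge t/30$ for $t\ge2$. So the remaining negative terms have total size at least
$$\sum_t\frac{\lambda t}{30}\big(\|x_t-\hat x_t\|^2+\|x_t-\hat x_{t+1}\|^2\big)\ge\sum_{t\ge2}\frac{\lambda t}{120}\rho_t^2,\qquad\rho_t=\|x_t-x_{t-1}\|.$$
Since $\|g_t-g_{t-1}\|\le\varepsilon_t+L\rho_t^\nu$ for $t\ge2$, the regret is at most
$$\frac{6\|g_1\|^2}\lambda+\frac{12}\lambda\sum_{t\ge2}\frac{\varepsilon_t^2}t+\sum_{t\ge2}\Big(\frac{12L^2\rho_t^{2\nu}}{\lambda t}-\frac{\lambda t\rho_t^2}{120}\Big).$$

Splitting the first sum at $t=\lceil V_T/\hat G^2\rceil$, as in [2], bounds it by $\hat G^2(2+\ln(1+V_T/\hat G^2))$.

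Let $t_0=38LD^{\nu-1}/\lambda$. A term of the second sum is positive only if $(\rho_t/D)^{1-\nu}\le t_0/t$, which implies $\rho_t/D\le\min\{1,t_0/t\}$. That sum is therefore at most
$$\frac{12L^2D^{2\nu}}\lambda\int_1^T\min\Big\{1,\frac{t_0}x\Big\}^{2\nu}\frac{dx}x\le\frac{12L^2D^{2\nu}}\lambda\min\Big\{\ln T,\ \ln(1+t_0)+\frac1{2\nu}\Big\}.$$
This proves the theorem. ∎
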